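# A SHORT PROOF OF THE SPIVAK–CVITANIĆ THEOREM ON HEDGING WITH A CONCAVE DRIFT

Claude

*Autonomous unpublished manuscript*

We consider a Brownian market in which the drift of wealth is concave and Lipschitz. An agent maximizes the probability of covering a square-integrable claim while respecting a square-integrable floor, with capital strictly between the prices of the two. Spivak and Cvitanić (1999) showed that a knock-out version of the claim is optimal, provided that the dual optimizer puts no mass on the knock-out boundary. We give a short proof of this theorem under the original hypotheses, including the existence of the dual optimizer. It consists of one convex minimization in a Hilbert space and one saddle-point inequality. An example shows that an optimal portfolio may fail to exist when the condition on the boundary is dropped.

*Key words and phrases.* Quantile hedging, large investor, convex duality, backward stochastic differential equations.

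**1. Introduction.** An agent who cannot afford to replicate a claim $C$ may instead maximize the probability $P[X(T)\ge C]$ that terminal wealth covers it. For linear wealth dynamics this problem was solved, in increasing generality, by Kulldorff (1993), Heath (1993), Browne (1999) and Föllmer and Leukert (1999). Spivak and Cvitanić (1999), hereafter [SC], went on to wealth processes with a concave Lipschitz drift, as arise for a large investor or under unequal borrowing and lending rates. Their main result is Theorem 4.2 of [SC]. For capital strictly between the prices of $C$ and of a floor $A\le C$, it says that the agent should replicate $C$ on the event $\{\hat\zeta\hat H(T)[C-A]\le1\}$ and $A$ on its complement. Here the multiplier $\hat\zeta$ and the deflator $\hat H$ solve a dual problem, and the "tie" $\hat\zeta\hat H(T)[C-A]=1$ is assumed to have probability zero.

The proof in [SC] has five stages. An optimal deflator for each multiplier is obtained from Appendix B of Cuoco and Cvitanić (1998). The dual value is shown to be Lipschitz in the multiplier, and then to have a positive minimizer. Two one-sided derivatives in the multiplier give a budget identity. Finally, a variation of the deflator gives replication.

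Later work treats related problems under other hypotheses. Ji and Zhou (2010) and Luo, Schied and Xue (2024) characterize optimal randomized tests by a maximum principle, which involves derivatives of the drift. Bouchard, Elie and Réveillac (2015) study bounded targets, and pass from dual to primal optimizers under additional regularity assumptions. Sun and Ji (2019) use minimax and Komlós arguments for cash-invariant convex expectations. We know of no later proof of the theorem under its original hypotheses.

In Section 2 we describe the model and regard the product $Y=\zeta H$ as a point in a Hilbert space of Itô processes. In these coordinates the dual penalty is an integrated supremum of linear functions. It is therefore convex and lower semicontinuous, and its finiteness alone forces $Y$ to be a multiple of a deflator. Such coordinates go back to Bismut (1973); see Labbé and Heunis (2007) for their use in portfolio problems. Convexity in the deflator was already exploited by Cuoco and Cvitanić (1998) and [SC]. The multiplier and the density are treated as one variable in Cvitanić (2000) and Cvitanić and Karatzas (2001).

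In Section 3 we prove the theorem. The five stages are replaced by Propositions 3.1 and 3.2, each a few lines long. The second adapts a classical step in the proof of the saddle-point theorem [Ekeland and Temam (1976), Chapter VI]. It yields at once the positivity of $\hat\zeta$, replication from the given capital, and the absence of a duality gap. Apart from textbook stochastic calculus, we use only the existence and uniqueness theorem of Pardoux and Peng (1990) and the weak compactness of closed, bounded, convex sets in Hilbert space. No result of [SC] is used. The section ends with an example showing that the assumption on ties cannot be deleted.

Section 4 records, for completeness, the known Neyman–Pearson argument for the two linear models of [SC], where ties are harmless.

**2. A market model with a concave drift.** Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration $\{\mathscr F(t)\}$. The volatility matrix $\sigma(\cdot)$ is progressively measurable and invertible, and both $\sigma$ and $\sigma^{-1}$ are bounded. Wealth $X$ and portfolio $\pi$ are related by

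$$dX(t)=g(t,\pi(t),X(t))\,dt+\pi'(t)\sigma(t)\,dW(t).\tag{2.1}$$

ASSUMPTION 2.1. The random field $g(t,\pi,z)$, $(\pi,z)\in\mathbb R^d\times\mathbb R$, is predictable and satisfies $g(t,0,0)=0$. It is concave and $K$-Lipschitz in $(\pi,z)$, for a constant $K$.

A *strategy* is a progressively measurable solution $(X,\pi)$ of (2.1) with $E[\sup_tX^2(t)+\int_0^T\|\pi\|^2dt]<\infty$. By the theorem of Pardoux and Peng (1990), applied with integrand $\sigma'\pi$, each $\xi\in\mathbf L^2(\mathscr F(T))$ is the terminal wealth of exactly one strategy. Its initial wealth is the *price* $p(\xi)$.

Fix $A\le C$ in $\mathbf L^2(\mathscr F(T))$ and a capital $x$ with

$$p(A)<x<p(C).\tag{2.2}$$

We write $\pi\in\mathscr A(x)$ if $(X^{x,\pi},\pi)$ is a strategy with $X^{x,\pi}(0)=x$ and $X^{x,\pi}(T)\ge A$. The problem is

$$V(x):=\sup_{\pi\in\mathscr A(x)}P[X^{x,\pi}(T)\ge C].\tag{2.3}$$

For $y,a\in\mathbb R$ and $b\in\mathbb R^d$, set

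$$G(t,y,b,a):=\sup_{(\pi,z)}\,[\,y\,g(t,\pi,z)+\pi'b+za\,],\qquad \tilde g(t,\nu,\mu):=G(t,1,\nu,\mu).$$

The supremum may be taken over rational points, so $G$ is measurable. It is nonnegative, and it is convex, lower semicontinuous and positively homogeneous in $(y,b,a)$. Taking $(\pi,z)=n(b,a)$ and letting $n\to\infty$, we see from $|g|\le K\|(\pi,z)\|$ that

$$G(t,y,b,a)<\infty\quad\Longrightarrow\quad\|(b,a)\|\le K|y|.\tag{2.4}$$

Let $\mathscr D$ be the set of progressively measurable pairs $(\nu,\mu)$ with $\tilde g(t,\nu(t),\mu(t))<\infty$, $dt\otimes dP$-a.e. By (2.4), these pairs are bounded by $K$. For any bounded pair, the *deflator* $H=H_{\mu,\nu}>0$ is the solution of

$$dH=H\,[\,\mu\,dt+(\sigma^{-1}\nu)'dW\,],\qquad H(0)=1.\tag{2.5}$$

The *dual problem* of [SC] is to minimize

$$\zeta x+E\Big[\big(\zeta H(T)[C-A]\big)\vee1-\zeta H(T)C+\zeta\int_0^TH\,\tilde g(t,\nu,\mu)\,dt\Big]\tag{2.6}$$

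over $\zeta\ge0$ and $(\nu,\mu)\in\mathscr D$, with $H=H_{\mu,\nu}$ and $0\cdot\infty=0$. In [SC] one minimizes first over $\mathscr D$ and then over $\zeta$, which gives the same minimizers.

We now change variables. Let $\mathscr Y$ be the Hilbert space of processes

$$Y(t)=Y(0)+\int_0^ta\,ds+\int_0^t(\sigma^{-1}b)'dW,\qquad \|Y\|^2:=Y^2(0)+E\int_0^T\|(b,a)\|^2dt<\infty,$$

with $(b,a)$ progressively measurable. By Doob's inequality, $E\sup_tY^2(t)$ is at most a constant times $\|Y\|^2$. Define

$$\Lambda(Y):=E\int_0^TG(t,Y,b,a)\,dt,\qquad \mathscr Y_+:=\{Y\in\mathscr Y:\ Y(0)\ge0,\ \Lambda(Y)<\infty\}.$$

The functional $\Lambda$ is convex. It is also lower semicontinuous, by Fatou's lemma along subsequences on which $(Y,b,a)$ converges a.e.

LEMMA 2.1. *If $\zeta>0$ and $(\nu,\mu)\in\mathscr D$, then $Y=\zeta H_{\mu,\nu}$ belongs to $\mathscr Y$ and*

$$\Lambda(Y)=\zeta E\int_0^TH_{\mu,\nu}\,\tilde g(t,\nu,\mu)\,dt.$$

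*Every nonzero $Y\in\mathscr Y_+$ has this form, and there is a constant $c$ such that $\|Y\|\le cY(0)$ on $\mathscr Y_+$.*

PROOF. For pairs bounded by $K$, Gronwall's inequality bounds $\sup_tEH_{\mu,\nu}^2(t)$ uniformly, so $\|H_{\mu,\nu}\|\le c$. The coefficients of $Y=\zeta H_{\mu,\nu}$ are $(b,a)=Y(\nu,\mu)$, and homogeneity gives $G(t,Y,b,a)=Y\tilde g(t,\nu,\mu)$.

Conversely, let $Y\in\mathscr Y_+$. Put $(\nu,\mu):=(b,a)/Y$ where $Y\ne0$, and zero elsewhere. By (2.4), this pair is bounded by $K$ and $(b,a)=Y(\nu,\mu)$ a.e. Uniqueness for the linear equation (2.5) gives $Y=Y(0)H_{\mu,\nu}$. If $Y(0)>0$, then $\tilde g(t,\nu,\mu)=G/Y<\infty$ a.e., so $(\nu,\mu)\in\mathscr D$. □

The next lemma is the pricing formula of El Karoui, Peng and Quenez (1997). We include a proof, which needs no measurable selection.

LEMMA 2.2. *For $\xi\in\mathbf L^2(\mathscr F(T))$ and $\zeta\ge0$,*

$$\inf\big\{\Lambda(Y)-E[Y(T)\xi]:\ Y\in\mathscr Y_+,\ Y(0)=\zeta\big\}=-\zeta p(\xi).$$

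PROOF. Let $(X,\pi)$ replicate $\xi$. For $Y\in\mathscr Y$ with $Y(0)=\zeta$, Itô's product rule gives

$$E[Y(T)\xi]=\zeta p(\xi)+E\int_0^T[\,Yg(t,\pi,X)+\pi'b+Xa\,]\,dt.\tag{2.7}$$

The stochastic integral has mean zero by the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities. The integrand in (2.7) is at most $G(t,Y,b,a)$, so the infimum is at least $-\zeta p(\xi)$.

For the reverse inequality, convolve $g(t,\cdot)$ with a smooth probability density supported in the ball of radius $\varepsilon$. The result $g_\varepsilon$ is smooth and concave, and $|g_\varepsilon-g|\le K\varepsilon$. Put $(\nu,\mu):=-\nabla g_\varepsilon(t,\pi(t),X(t))$, a progressively measurable pair. By concavity, the point $(\pi(t),X(t))$ maximizes $w\mapsto g_\varepsilon(t,w)+w\cdot(\nu,\mu)$. Hence

$$\tilde g(t,\nu,\mu)\le g(t,\pi,X)+\pi'\nu+X\mu+2K\varepsilon,$$

and in particular $(\nu,\mu)\in\mathscr D$. Multiply by $Y=\zeta H_{\mu,\nu}$ and integrate. By (2.7) and $EY(t)\le\zeta e^{KT}$,

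$$\Lambda(Y)-E[Y(T)\xi]\le-\zeta p(\xi)+2K\varepsilon\zeta Te^{KT}.$$

Now let $\varepsilon\to0$. □

**3. The optimal portfolio.** For an event $S\in\mathscr F(T)$ and $Y\in\mathscr Y$, introduce the claim $\xi_S:=C1_S+A1_{S^c}$ and the Lagrangian

$$L(S,Y):=P(S)+xY(0)-E[Y(T)\xi_S]+\Lambda(Y).$$

Minimizing in $Y$, we get from Lemma 2.2

$$\inf_{Y\in\mathscr Y_+,\ Y(0)=\zeta}L(S,Y)=P(S)+\zeta\,[x-p(\xi_S)],\qquad\zeta\ge0.\tag{3.1}$$

On the other hand, $L$ depends on $S$ only through the term $E[1_S(1-Y(T)[C-A])]$. Therefore

$$J(Y):=\max_SL(S,Y)=L(S_Y,Y),\qquad\text{where } S_Y:=\{Y(T)[C-A]\le1\}.\tag{3.2}$$

By Lemma 2.1, $J(\zeta H_{\mu,\nu})$ is exactly the expression (2.6), and *the dual problem is the minimization of $J$ over $\mathscr Y_+$.*

PROPOSITION 3.1. *The functional $J$ attains its minimum on $\mathscr Y_+$, and also on $\{Y\in\mathscr Y_+:Y(0)=\zeta\}$ for each $\zeta\ge0$.*

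PROOF. These sets are nonempty by Lemma 2.2. As a supremum of convex, lower semicontinuous functionals, $J$ has both properties, and it is finite exactly where $\Lambda$ is. By (3.1) and Lemma 2.1, for $Y\in\mathscr Y_+$,

$$J(Y)\ge L(\varnothing,Y)\ge[x-p(A)]\,Y(0)\ge c^{-1}[x-p(A)]\,\|Y\|.$$

Since $x>p(A)$, the sets $\{Y(0)\ge0,\ J\le m\}$ and $\{Y(0)=\zeta,\ J\le m\}$ are closed, convex and bounded, hence weakly compact. Their intersection over all $m$ above the respective infimum is therefore nonempty. □

PROPOSITION 3.2. *Let $\hat Y$ minimize $J$ on $\mathscr Y_+$, and suppose that $P[\hat Y(T)(C-A)=1]=0$. Then, with $\hat S:=S_{\hat Y}$,*

$$J(\hat Y)\le L(\hat S,Y)\qquad\text{for all }Y\in\mathscr Y_+.$$

PROOF. For $0<\varepsilon<1$, let $Y_\varepsilon:=(1-\varepsilon)\hat Y+\varepsilon Y\in\mathscr Y_+$ and $S_\varepsilon:=S_{Y_\varepsilon}$. By minimality, convexity of $L(S_\varepsilon,\cdot)$ and (3.2),

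$$J(\hat Y)\le J(Y_\varepsilon)=L(S_\varepsilon,Y_\varepsilon)\le(1-\varepsilon)J(\hat Y)+\varepsilon L(S_\varepsilon,Y).$$

Thus $J(\hat Y)\le L(S_\varepsilon,Y)$. Since ties have probability zero, $1_{S_\varepsilon}\to1_{\hat S}$ a.s. as $\varepsilon\to0$. Dominated convergence gives $L(S_\varepsilon,Y)\to L(\hat S,Y)$. □

We can now prove the main result. Part (i) contains Theorem 4.1 and Proposition 4.1 of [SC]. Part (ii) contains their Theorem 4.2, and condition (3.3) is their Assumption 4.2.

THEOREM 3.1. *In the model of Section 2, let Assumption 2.1 hold, let $A\le C$ be square-integrable, and let $p(A)<x<p(C)$.*

(i) *For each $\zeta>0$, the expression (2.6) attains its minimum over $\mathscr D$. It also attains its minimum over $[0,\infty)\times\mathscr D$, and every minimizer $(\hat\zeta,\hat\nu,\hat\mu)$ has $\hat\zeta>0$.*

(ii) *Let $(\hat\zeta,\hat\nu,\hat\mu)$ be any such minimizer, put $\hat H:=H_{\hat\mu,\hat\nu}$, and suppose that*

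$$P\big[\hat\zeta\hat H(T)(C-A)=1\big]=0.\tag{3.3}$$

*Then the claim*

$$\hat X(T):=C\,1_{\{\hat\zeta\hat H(T)[C-A]\le1\}}+A\,1_{\{\hat\zeta\hat H(T)[C-A]>1\}}$$

*has price $x$. Its replicating portfolio belongs to $\mathscr A(x)$ and is the unique optimal portfolio for (2.3). Moreover, $V(x)=P[\hat\zeta\hat H(T)(C-A)\le1]$, and this is the minimum of (2.6).*

PROOF. The minima exist by Proposition 3.1. Let $\hat Y=\hat\zeta\hat H$ be a minimizer satisfying (3.3), and let $\hat S=S_{\hat Y}$, so that $\hat X(T)=\xi_{\hat S}$. Note that (3.3) holds automatically if $\hat\zeta=0$. Since $J(\hat Y)=L(\hat S,\hat Y)$, Proposition 3.2 and (3.1) give

$$P(\hat S)+\hat\zeta\,[x-p(\xi_{\hat S})]\ \le\ J(\hat Y)\ \le\ P(\hat S)+\zeta\,[x-p(\xi_{\hat S})]\qquad\text{for all }\zeta\ge0.\tag{3.4}$$

Letting $\zeta\to\infty$ shows that $p(\xi_{\hat S})\le x$. If $\hat\zeta=0$, then $\hat S=\Omega$ and this reads $p(C)\le x$, contrary to (2.2). So $\hat\zeta>0$, which completes (i). Taking $\zeta=0$ in (3.4) now yields

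$$p(\xi_{\hat S})=x,\qquad J(\hat Y)=P(\hat S).$$

Hence the portfolio replicating $\xi_{\hat S}$ belongs to $\mathscr A(x)$, and it covers $C$ on $\hat S$.

Let $\pi\in\mathscr A(x)$ be arbitrary, with wealth $X$ and success event $S:=\{X(T)\ge C\}$. Then $X(T)\ge\xi_S$ and $p(X(T))=x$. By Lemma 2.2, applied to $X(T)$,

$$P(S)\le P(S)+E\big[\hat Y(T)(X(T)-\xi_S)\big]\le L(S,\hat Y)\le J(\hat Y)=P(\hat S).$$

This proves optimality and the formula for $V(x)$. If $\pi$ is also optimal, all three inequalities are equalities. The first gives $X(T)=\xi_S$, because $\hat Y(T)>0$. The last gives $S=\hat S$ a.s., by (3.3). Thus $\pi$ replicates $\hat X(T)$. □

Remark 4.2 of [SC] suggests that (3.3) can be avoided. The following example shows that the existence statement becomes false if (3.3) is simply deleted. It randomizes just before maturity, an idea related to the convexification in Bouchard, Elie and Réveillac (2015). For the gap between pure and randomized tests, see also Leung, Song and Yang (2013).

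EXAMPLE 3.1. *No optimal portfolio.* Let $d=1$, $\sigma\equiv1$, $g(t,\pi,z)=-|\pi|$, $A=0$, $C=1$ and $0<x<1$. Assumption 2.1 and (2.2) hold. For $\pi\in\mathscr A(x)$,

$$P[X^{x,\pi}(T)\ge1]\le EX^{x,\pi}(T)=x-E\int_0^T|\pi|\,dt.$$

If $\pi=0$ a.e., the probability on the left is zero. Hence every admissible portfolio succeeds with probability strictly less than $x$.

Nevertheless, $V(x)=x$. Here $\mathscr D=\{\mu=0,\ |\nu|\le1\}$ and $\tilde g=0$ on $\mathscr D$, so $p(\xi)=\sup_HE[H(T)\xi]$ by Lemma 2.2. Each deflator $H$ is a martingale with $EH^2(t)\le e^T$. Given $0<q<x$ and $0<\delta<T$, choose an event $S$ of probability $q$ that depends only on $W(T)-W(T-\delta)$. By independence and the Itô isometry,

$$E[H(T)1_S]=q+E\big[(H(T)-H(T-\delta))1_S\big]\le q+\sqrt{\delta e^T}.$$

For small $\delta$ we therefore have $p(1_S)\le x$. Since $g$ does not depend on wealth, the portfolio replicating $1_S$ ends with at least $1_S$ when started from $x$. So $V(x)\ge q$ for every $q<x$, and the supremum $V(x)=x$ is not attained.

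**4. Linear markets.** Theorem 2.1 of [SC] and its partial-information version, their (3.12), allow ties and use a different admissibility condition. Both follow from the Neyman–Pearson argument of Heath (1993) and Föllmer and Leukert (1999), for which we claim no novelty.

In both models there are a measure $P_0\sim P$ and a $P_0$-Brownian motion $W_0$ with the martingale representation property in the agent's filtration. Wealth obeys $d(\gamma_0X)=\gamma_0\pi'\sigma\,dW_0$ with $\int_0^T\|\pi\|^2dt<\infty$ a.s., where the discount factor $\gamma_0$ is bounded and bounded away from zero. The claims $A\le C$ are $P_0$-integrable, and prices are given by $p(\xi)=E_0[\gamma_0(T)\xi]$. A portfolio is admissible if $\gamma_0(t)X(t)\ge E_0[\gamma_0(T)A\,|\,\mathscr F(t)]$ for all $t$. Then $\gamma_0X$ is a $P_0$-supermartingale, so $p(X(T))\le x$. Put

$$R:=\gamma_0(T)\,[C-A]\,\frac{dP_0}{dP}\Big|_{\mathscr F(T)},\qquad \hat\zeta:=\inf\big\{\zeta>0:\ E[R1_{\{\zeta R\ge1\}}]\ge p(C)-x\big\}.$$

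PROPOSITION 4.1. *In this linear model, let $p(A)\le x<p(C)$. Then $\hat\zeta\in(0,\infty]$, and there is an event $Q$ with*

$$\{\hat\zeta R>1\}\subset Q\subset\{\hat\zeta R\ge1\},\qquad E[R1_Q]=p(C)-x,$$

*where $Q=\{R>0\}$ if $\hat\zeta=\infty$. The portfolio replicating $C1_{Q^c}+A1_Q$ is admissible for $x$ and optimal, and $V(x)=P(Q^c)$.*

PROOF. The function $\zeta\mapsto E[R1_{\{\zeta R\ge1\}}]$ is right-continuous and increases from $0$ to $ER=p(C)-p(A)$. Thus $\hat\zeta>0$. If $\hat\zeta=\infty$, then $x=p(A)$ and $Q=\{R>0\}$ works. Otherwise

$$E[R1_{\{\hat\zeta R>1\}}]\le p(C)-x\le E[R1_{\{\hat\zeta R\ge1\}}],$$

and $Q$ exists because $P$ has no atoms on $\mathscr F(T)$. The claim $C1_{Q^c}+A1_Q$ has price $x$ and dominates $A$, so martingale representation gives an admissible replicating portfolio.

Let $F=\{X(T)<C\}$ be the failure event of any admissible portfolio. From $X(T)\ge C-[C-A]1_F$ and $p(X(T))\le x$ we get $E[R1_F]\ge E[R1_Q]$. If $\hat\zeta=\infty$, this forces $F\supset Q$ a.s. Otherwise $(1_F-1_Q)(1-\hat\zeta R)\ge0$, and so

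$$P(F)-P(Q)\ge\hat\zeta\,E[R(1_F-1_Q)]\ge0.\qquad□$$

## REFERENCES

BISMUT, J.-M. (1973). Conjugate convex functions in optimal stochastic control. *J. Math. Anal. Appl.* **44** 384–404.

BOUCHARD, B., ELIE, R. and RÉVEILLAC, A. (2015). BSDEs with weak terminal condition. *Ann. Probab.* **43** 572–604.

BROWNE, S. (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. *Adv. Appl. Probab.* **31** 551–577.

CUOCO, D. and CVITANIĆ, J. (1998). Optimal consumption choices for a large investor. *J. Econom. Dynam. Control* **22** 401–436.

CVITANIĆ, J. (2000). Minimizing expected loss of hedging in incomplete and constrained markets. *SIAM J. Control Optim.* **38** 1050–1066.

CVITANIĆ, J. and KARATZAS, I. (2001). Generalized Neyman–Pearson lemma via convex duality. *Bernoulli* **7** 79–97.

EKELAND, I. and TEMAM, R. (1976). *Convex Analysis and Variational Problems.* North-Holland, Amsterdam.

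EL KAROUI, N., PENG, S. and QUENEZ, M. C. (1997). Backward stochastic differential equations in finance. *Math. Finance* **7** 1–71.

FÖLLMER, H. and LEUKERT, P. (1999). Quantile hedging. *Finance Stoch.* **3** 251–273.

HEATH, D. (1993). A continuous-time version of Kulldorff's result. Unpublished manuscript.

JI, S. and ZHOU, X. Y. (2010). A generalized Neyman–Pearson lemma for $g$-probabilities. *Probab. Theory Related Fields* **148** 645–669.

KULLDORFF, M. (1993). Optimal control of a favorable game with a time-limit. *SIAM J. Control Optim.* **31** 52–69.

LABBÉ, C. and HEUNIS, A. J. (2007). Convex duality in constrained mean-variance portfolio optimization. *Adv. Appl. Probab.* **39** 77–104.

LEUNG, T., SONG, Q. and YANG, J. (2013). Outperformance portfolio optimization via the equivalence of pure and randomized hypothesis testing. *Finance Stoch.* **17** 839–870.

LUO, P., SCHIED, A. and XUE, X. (2024). The perturbation method applied to a robust optimization problem with constraint. Preprint, arXiv:2402.08260.

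PARDOUX, E. and PENG, S. (1990). Adapted solution of a backward stochastic differential equation. *Systems Control Lett.* **14** 55–61.

SPIVAK, G. and CVITANIĆ, J. (1999). Maximizing the probability of a perfect hedge. *Ann. Appl. Probab.* **9** 1303–1328.

SUN, C. and JI, S. (2019). The Neyman–Pearson lemma for convex expectations. Preprint, arXiv:1909.01518.
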